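# A Sharp Descent Threshold for the Anderson Accelerated Gradient Method Without Restarting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang, Liu, and Milzarek proved that restarted Anderson acceleration of the gradient method locally reduces the objective at least as much as a gradient step, up to a cubic error. We determine how much of this survives when restarts are replaced by the usual sliding window. Let the step size be $1/L$ and let $\kappa=L/\mu\ge2$. On $\mu$-strongly convex, $L$-smooth quadratics, one step multiplies the optimality gap by at most $(\kappa-1)/4$, and this constant is sharp for every memory $m\ge1$. Up to a vanishing error, the bound extends locally to objectives with Lipschitz Hessian, provided the windows are uniformly well conditioned. Thus local descent holds for $\kappa<5$ and can fail for every $\kappa>5$. The comparison with the gradient step can fail by an arbitrarily large factor for every $\kappa>1$. Neither failure need be transient: for every $m$, each can occur on a set of iterations of positive lower density, for a smooth strongly convex function that is quadratic near its minimizer.

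## 1. Introduction

Consider the minimization of a function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient by means of the gradient mapping
$$g(x)=x-\tfrac1L\nabla f(x).$$
Anderson acceleration [1] forms the next iterate from several previous values of $g$, with weights that minimize the norm of the corresponding combination of gradients. Storage can be limited in two ways. The restarted method AA-R discards its history every $m+1$ steps. The windowed method AA($m$) always keeps the latest $m+1$ iterates.

Ouyang, Liu, and Milzarek [8] showed that, near a nondegenerate minimizer and under smoothness and conditioning assumptions, AA-R satisfies
$$f(x^{k+1})\le f(g(x^k))+\mathcal O(\|\nabla f(x^{k-\hat m})\|^3),\tag{1.1}$$
where $x^{k-\hat m}$ is the oldest stored iterate. They deduced that a suitable function value test locally accepts every accelerated step. Such tests are also used with sliding windows [7, 9], which (1.1) does not cover. This raises the following question:

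> *How much descent can be guaranteed if Anderson acceleration is not restarted?*

For local condition number $\kappa>1$, the answer is governed by
$$\Gamma(\kappa):=\begin{cases}(1-1/\kappa)^2,&1<\kappa\le2,\\ (\kappa-1)/4,&\kappa\ge2,\end{cases}$$
which does not depend on $m$ and equals one at $\kappa=5$.

### 1.1. Related Work and Literature

The closest work is [8]. Its proof relates one restart cycle to GMRES, as in the linear theory [13], and then to the conjugate residual and conjugate gradient methods. Monotonicity of the objective along untruncated minimal residual iterations is also studied in [3, 6]. These arguments require minimization over a full Krylov space, which a sliding window does not maintain.

The theory of AA($m$) mostly concerns residuals. Toth and Kelley [12] proved that residuals decrease for affine contractions. Pollock and Rebholz [10] obtained nonlinear one-step estimates under an independence condition. Garner, Lerman, and Zhang [4] improved the convergence factor for symmetric iterations, and Lerman and Zhang [5] characterized when AA($m$) beats the contraction factor. Residual monotonicity alone bounds the ratio of consecutive optimality gaps by $\kappa(1-1/\kappa)^2$, which exceeds one once $\kappa>(3+\sqrt5)/2$.

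Mai and Johansson [7] found a strongly convex function on which AA(1) approaches a cycle. Quartz, Liu, and De Sterck [11] constructed divergent runs for every $m\ge2$. Those runs do not converge to the minimizer. The examples below converge, are quadratic near the minimizer, and satisfy the windowed versions of all assumptions in [8]. To our knowledge, neither a sharp bound on the one-step growth of the objective nor persistent ascent along convergent runs was previously known.

### 1.2. Contributions

All results concern the step size $1/L$.

- On quadratics, one step of AA($m$) multiplies the optimality gap by at most $\Gamma(\kappa)$. Under the assumptions of [8], the same holds locally with $\Gamma(\kappa)+o(1)$ (Theorem 3.2).
- For every $m\ge1$ and $\kappa>1$, explicit tridiagonal quadratics in dimension $m+1$ show that $\Gamma(\kappa)$ cannot be lowered. On the same quadratics, an accelerated step can be arbitrarily worse than a gradient step (Theorem 3.3).
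- After a small smooth perturbation away from the minimizer, either phenomenon occurs on a set of iterations of positive lower density. For $m=1$ no perturbation of the objective is needed (Theorem 4.1). In particular, (1.1) is false for AA($m$), even for large $k$ and with the exponent $3$ replaced by any $\nu>2$.

### 1.3. Organization

Section 2 states the method and assumptions. Section 3 proves the upper bound and its sharpness. Section 4 treats persistent ascent and function value tests. Two technical proofs are given in the appendices.

### 1.4. Notation

Norms are Euclidean or spectral, $e_i$ is the $i$-th unit vector, and $v\parallel v'$ means that two nonzero vectors span the same line. We set $m_k=\min\{m,k\}$, $I_k=\{k-m_k,\dots,k\}$, $r^k=\nabla f(x^k)$, and
$$X_k=[x^{k-m_k+1}-x^{k-m_k},\dots,x^k-x^{k-m_k}].$$
A set $S\subset\mathbb N$ has positive lower density if $\liminf_{N\to\infty}|S\cap[1,N]|/N>0$.

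## 2. Anderson Acceleration with a Sliding Window

**Algorithm 1 (AA($m$)).** Choose $x^0$ and $m\ge1$. For $k=0,1,\dots$:

1. Find weights $(\alpha_{kj})_{j\in I_k}$ with sum one that minimize $\|\sum_{j\in I_k}\alpha_{kj}r^j\|$.
2. Set $x^{k+1}=\sum_{j\in I_k}\alpha_{kj}(x^j-r^j/L)$.

We use the assumptions of [8], with the last one imposed on sliding windows.

**Assumption 2.1.** There is a stationary point $x^\star$ and a ball around it such that:

- (A.1) $f$ is $L$-smooth on $\mathbb R^n$.
- (A.2) $f$ is $\mu$-strongly convex on the ball, where $0<\mu<L$.
- (A.3) $\nabla^2f$ is $L_H$-Lipschitz on the ball.
- (A.4) For all $k\ge1$, $X_k$ has full column rank and condition number at most $C_X$.

Let $\kappa=L/\mu$ and $f^\star=f(x^\star)$. In all proofs we translate and rescale so that $x^\star=0$, $f^\star=0$, and $L=1$. We write
$$A=\nabla^2f(0),\qquad M=I-A,\qquad \varphi(r)=\tfrac12\langle r,A^{-1}r\rangle .$$

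The mixed residual $w_k=\sum_j\alpha_{kj}r^j$ is the point of least norm in $\operatorname{aff}\{r^j:j\in I_k\}$. Hence
$$\langle w_k,r^j\rangle=\|w_k\|^2\qquad(j\in I_k).\tag{2.1}$$
If $f$ is quadratic, then
$$r^{k+1}=Mw_k,\qquad f(x^k)=\varphi(r^k),\qquad f(g(x^k))=\varphi(Mr^k).\tag{2.2}$$
This projection form of the method is standard [4, 5].

## 3. Descent Properties of AA($m$)

### 3.1. The Upper Bound

We begin with an estimate of Kantorovich type.

**Lemma 3.1.** *If $\mu I\preceq A\preceq I$ and $\langle w,r\rangle=\|w\|^2$, then $\varphi(Mw)\le\Gamma(\kappa)\varphi(r)$.*

*Proof.* Assume $w\ne0$ and let $s=\langle w,Aw\rangle/\|w\|^2\in[\mu,1]$. The Cauchy–Schwarz inequality gives $\|w\|^4\le2\varphi(r)\langle w,Aw\rangle$, that is, $\|w\|^2\le2s\varphi(r)$. Since $M^2A^{-1}\preceq(\kappa-1)M$,
$$\varphi(Mw)\le\tfrac12(\kappa-1)(1-s)\|w\|^2\le(\kappa-1)s(1-s)\varphi(r).$$
The maximum of $(\kappa-1)s(1-s)$ over $[1/\kappa,1]$ is $\Gamma(\kappa)$. ∎

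**Theorem 3.2.** *Let $\{x^k\}$ be generated by AA($m$).*

*(i) If $f$ is quadratic with $\mu I\preceq\nabla^2f\preceq LI$, then for all $x^0$ and $k$,*
$$f(x^{k+1})-f^\star\le\Gamma(\kappa)(f(x^k)-f^\star).$$

*(ii) Under (A.1)–(A.4), there are a neighborhood $U$ of $x^\star$ and $C>0$ such that, for $x^0\in U$, the iterates converge to $x^\star$ and*
$$f(x^{k+1})-f^\star\le\big(\Gamma(\kappa)+C\|\nabla f(x^{k-m_k})\|\big)(f(x^k)-f^\star)\qquad(k\ge0).$$
*If $\kappa<5$, then $U$ can be chosen so that the optimality gap decreases q-linearly.*

*Proof.* Part (i) follows from (2.1), (2.2), and Lemma 3.1.

For (ii), suppose that $\delta_k=\max_{j\in I_k}\|x^j\|$ is small. Let $Y_k$ be defined like $X_k$ with $r^j$ in place of $x^j$, and let $\hat x=\sum_j\alpha_{kj}x^j$. There is a vector $\gamma$ with $\hat x-x^k=X_k\gamma$ and $w_k-r^k=Y_k\gamma$. For $k=0$ these differences vanish. By (A.3) and (A.4),
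$$\|(Y_k-AX_k)\gamma\|\le\sqrt mL_H\delta_k\|X_k\|\|\gamma\|\le\sqrt mL_HC_X\delta_k\|X_k\gamma\|.$$
By (2.1), $\|w_k\|^2+\|Y_k\gamma\|^2=\|r^k\|^2$. Thus $\|X_k\gamma\|\le2\kappa\|r^k\|$ for small $\delta_k$.

Using $Ax^k=r^k+\mathcal O(\delta_k\|r^k\|)$ and $x^{k+1}=\hat x-w_k$, we obtain
$$Ax^{k+1}=Mw_k+\mathcal O(\delta_k\|r^k\|).$$
In particular, $x^{k+1}=\mathcal O(\|r^k\|)$ lies in the ball of Assumption 2.1, and $\|r^{k+1}\|\le(1-\mu/2)\|r^k\|$. For small $\|x^0\|$, induction now gives these estimates for all $k$, together with $\delta_k\le\kappa\|r^{k-m_k}\|\le\kappa\|r^0\|$.

Finally, Taylor expansion yields
$$f(x^{k+1})=\varphi(Mw_k)+\mathcal O(\delta_k\|r^k\|^2),\qquad f(x^k)=\varphi(r^k)+\mathcal O(\delta_k\|r^k\|^2).$$
Since $f(x^k)\ge\frac\mu2\|r^k\|^2$, Lemma 3.1 completes the proof. ∎

### 3.2. Sharpness for Every Memory

Lemma 3.1 uses almost nothing about the history of the iteration. Nevertheless, actual runs started from a single point come arbitrarily close to equality.

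**Theorem 3.3.** *Let $m\ge1$, $0<\mu<L$, $0<\Gamma'<\Gamma(\kappa)$, and $C>0$. There are a quadratic $f$ on $\mathbb R^{m+1}$ with $\mu I\prec\nabla^2f\prec LI$ and two initial points with the following properties. Both runs of AA($m$) satisfy (A.4). At $k=2m+3$, the first satisfies*
$$f(x^{k+1})-f^\star>\Gamma'\,(f(x^k)-f^\star).\tag{3.1}$$
*At $k=m+2$, the second satisfies*
$$f(x^{k+1})-f^\star>C\,(f(g(x^k))-f^\star).\tag{3.2}$$
*Each inequality holds on an open cone of initial points with vertex $x^\star$, and hence for starts arbitrarily close to $x^\star$.*

The proof rests on an exact description of AA($m$) in dimension $m+1$. Subsection 3.3 shows that inverting the mixed residuals in the unit sphere produces a polygon whose edges are parallel to those of the original polygon, with a delay of $m+2$ steps. Subsection 3.4 derives a conserved quantity from this and verifies (A.4). Subsections 3.5 and 3.6 compute the first few steps and use the parallel edges to reach step $2m+3$.

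### 3.3. Chains of Mixed Residuals

From now on, $n=m+1$ and $0\prec M\prec I$. For nonzero vectors $w_k$ we define
$$\rho_k=\|w_k\|^2,\quad\sigma_k=\langle w_k,Aw_k\rangle,\quad u_k=w_k/\rho_k,\quad D_k=w_k-w_{k-1},\quad E_k=u_k-u_{k-1},$$
and $W_k=[w_k,\dots,w_{k+m}]$. A *chain* is a sequence $(w_k)_{k\in\mathbb Z}$ for which every $W_k$ is invertible and
$$\langle w_i,Mw_j\rangle=\rho_i,\quad\text{equivalently}\quad\langle u_i,Mw_j\rangle=1,\qquad 1\le i-j\le n.\tag{3.3}$$

In a chain, $w_k$ is the point of least norm in the hyperplane through $Mw_{k-n},\dots,Mw_{k-1}$. Thus $r^k=Mw_{k-1}$ follows AA($m$) on the quadratic $\frac12\langle x,Ax\rangle$. Also $\|w_{k+1}\|\le\|Mw_k\|$, so
$$\frac{\|u_k\|}{\|u_{k+1}\|}=\frac{\|w_{k+1}\|}{\|w_k\|}\le\frac{\|Mu_k\|}{\|u_k\|}\le\omega:=\|M\|<1.\tag{3.4}$$

Let $\mathcal P$ be the set of invertible matrices $[w_0,\dots,w_m]$ satisfying (3.3) for $0\le j<i\le m$.

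**Lemma 3.4.** *Every $W_0\in\mathcal P$ extends to a unique chain, whose vectors depend analytically on $W_0$. For all $k$,*
$$|\det W_k|\,|\det W_{k+1}|\det M=\rho_{k+n}\,\sigma_{k+1}\cdots\sigma_{k+m},\tag{3.5}$$
$$E_{k+m+2}\parallel D_k.\tag{3.6}$$

*Proof.* The equations $\langle u_n,Mw_j\rangle=1$, $0\le j\le m$, determine $u_n\neq0$ and hence $w_n=u_n/\|u_n\|^2$. Likewise, the equations $\langle u_i,Mw_{-1}\rangle=1$, $0\le i\le m$, determine $w_{-1}\ne0$.

For any nonzero $w_0,\dots,w_n$ satisfying (3.3), the matrix
$$W_1^\top M\,[D_1,\dots,D_m,w_0]$$
is upper triangular with diagonal $-\sigma_1,\dots,-\sigma_m,\rho_n$. This proves (3.5). Its right side is positive, so $W_1$ and $W_{-1}$ are invertible, and the construction can be repeated in both directions.

By (3.3), both $D_k$ and $E_{k+m+2}$ are orthogonal to the $m$ independent vectors $Mw_{k+1},\dots,Mw_{k+m}$. They are nonzero and the dimension is $m+1$, which proves (3.6). ∎

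### 3.4. A Conserved Quantity

For a chain, put
$$\theta_k=\frac{\|w_{k-1}\|}{\|w_k\|}>1,\qquad y_k=\frac{\|D_k\|\,\|D_{k+1}\|}{\sigma_k}.$$
The product form below was suggested by the cyclic relations behind frieze patterns [2], but no result from that theory is needed.

**Proposition 3.5.** *The number $\mathcal K=\theta_{k+n+1}\prod_{j=k}^{k+n}y_j$ does not depend on $k$, and*
$$\theta_k\le(1-\omega)^{-2n-2}\,\mathcal K\qquad(k\in\mathbb Z).\tag{3.7}$$
*As a function on $\bar{\mathcal P}=\{W_0\in\mathcal P:\|w_0\|=1\}$, $\mathcal K$ has compact sublevel sets. In particular, the matrices $W_k$ of any chain have bounded condition numbers.*

*Proof.* Expanding with (3.3) and $\langle w_k,Mw_k\rangle=\rho_k-\sigma_k$ gives
$$\langle D_k,MD_{k+1}\rangle=\sigma_k,\qquad\langle E_k,ME_{k+1}\rangle=\sigma_k/\rho_k^2.$$
Inversion gives $\|E_k\|=\|D_k\|/\sqrt{\rho_k\rho_{k-1}}$. Therefore
$$\frac{\|D_k\|\|D_{k+1}\|}{|\langle D_k,MD_{k+1}\rangle|}=y_k,\qquad\frac{\|E_k\|\|E_{k+1}\|}{|\langle E_k,ME_{k+1}\rangle|}=y_k\frac{\theta_{k+1}}{\theta_k}.$$
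Each quotient on the left depends only on the lines spanned by its two vectors. By (3.6),
$$y_{k+n+1}\,\theta_{k+n+2}=y_k\,\theta_{k+n+1},$$
so $\mathcal K$ is conserved.

By (3.4), $\|D_k\|\ge(1-\omega)\|w_{k-1}\|$. Since $\sigma_k\le\rho_k$, we get $y_k\ge(1-\omega)^2\theta_k$, and (3.7) follows.

On a sublevel set in $\bar{\mathcal P}$, the norms of $w_0,\dots,w_n$ therefore lie in a fixed interval $[c,1]$ with $c>0$. Moreover, $\sigma_j\ge(1-\omega)\rho_j$ and $|\det W_1|\le1$. By (3.5), $|\det W_0|$ is bounded away from zero. The sublevel set is thus bounded and closed in $\mathbb R^{n\times n}$. The last claim follows because $\mathcal K$ is invariant under scaling. ∎

### 3.5. The Initial Steps

**Lemma 3.6.** *Let $M$ be tridiagonal with nonzero subdiagonal entries, let $f(x)=\frac12\langle x,Ax\rangle$, and let $x^0=A^{-2}e_1$. Then the mixed residuals of AA($m$) belong to a chain with $r^k=Mw_{k-1}$ for $k\ge0$, and (A.4) holds. For some $c\ne0$,*
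$$D_0=-M^{-1}e_1,\qquad D_m\parallel e_m,\qquad w_m=ce_n,\qquad w_{m+1}=c\,\frac{M^{-1}e_n}{\|M^{-1}e_n\|^2}.$$

*Proof.* Write $r^0=A^{-1}e_1=\sum_jc_je_j$. By the cofactor formula, $\pm c_j\det A$ is a product of subdiagonal entries and a principal minor of $A$. Hence every $c_j$ is nonzero.

We claim that for $0\le k\le m$,
$$\operatorname{aff}\{r^0,\dots,r^k\}=r^0+\operatorname{span}\{e_1,\dots,e_k\},\qquad w_k=\sum_{j>k}c_je_j.$$
The second identity follows from the first, and both hold for $k=0$. If they hold for some $k<m$, then $Aw_k=e_1-A\sum_{j\le k}c_je_j$ lies in $\operatorname{span}\{e_1,\dots,e_{k+1}\}$ and has a nonzero $(k+1)$-st coordinate. As $r^{k+1}=w_k-Aw_k$, the claim holds for $k+1$.

Thus $W_0$ is invertible, and $W_0\in\mathcal P$ by (2.1) and (2.2). Its forward extension is the run of AA($m$). Equation (2.1) also gives $w_{-1}=M^{-1}r^0$, so $D_0=-M^{-1}Ar^0=-M^{-1}e_1$.

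The vectors $w_0,\dots,w_m$ all have last coordinate $c=c_n$. Hence $u_{m+1}=M^{-1}e_n/c$ solves (3.3), which gives the formula for $w_{m+1}$.

For $k\ge m$ we have $X_k=A^{-1}MW_{k-n}S$ with a fixed matrix $S$ of full column rank. The earlier $X_k$ have full column rank as well. Proposition 3.5 yields (A.4). ∎

### 3.6. Proof of Theorem 3.3

Let $q=1-\mu$, $\beta>0$, and $0<\tau<1/2$. Let $B\succ0$ be the symmetric tridiagonal $m\times m$ matrix with diagonal entries $1$ and adjacent entries $\tau$. Define
$$M=q\,e_ne_n^\top+\varepsilon J,\qquad J=\begin{bmatrix}B&\beta e_m\\ \beta e_m^\top&-1\end{bmatrix},\qquad f(x)=\tfrac12\langle x,(I-M)x\rangle.\tag{3.8}$$
The Schur complements of the leading blocks of $M$ and $qI-M$ are $q+\mathcal O(\varepsilon)$ and $\varepsilon+\mathcal O(\varepsilon^2)$. Thus $0\prec M\prec qI$ for small $\varepsilon>0$, as required.

We first let $\varepsilon\to0$ with $\beta$ and $\tau$ fixed. With $b=\beta B^{-1}e_m$, block elimination gives
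$$M^{-1}e_n\longrightarrow q^{-1}(-b,1).\tag{3.9}$$

**Proof of (3.1).** Take $x^0=A^{-2}e_1$. By Lemma 3.6 and (3.9),
$$\frac{D_{m+1}}{c}\longrightarrow\frac{q(-b,1)}{1+\|b\|^2}-e_n=-\frac{d}{1+\|b\|^2},\qquad d:=(qb,\ \mu+\|b\|^2).$$
By (3.3), $\langle u_{2m+1},MD_{m+1}\rangle=0$. Since the last coordinate of $d$ is nonzero, (3.8) shows that the last coordinate of $u_{2m+1}$ is $\mathcal O(\varepsilon)\|u_{2m+1}\|$. Hence $\|Mu_{2m+1}\|=\mathcal O(\varepsilon)\|u_{2m+1}\|$, and (3.4) gives
$$\|u_{2m+1}\|=\mathcal O(\varepsilon)\|u_{2m+2}\|,\qquad\|Mu_{2m+1}\|=\mathcal O(\varepsilon^2)\|u_{2m+2}\|.$$

Apply (3.6) with $k=m$. It gives $u_{2m+2}=u_{2m+1}+te_m$, where $|t|=(1+\mathcal O(\varepsilon))\|u_{2m+2}\|$. Consequently,
$$Mu_{2m+2}=t\varepsilon\,(v+\mathcal O(\varepsilon)),\qquad v:=Je_m=(Be_m,\beta).$$
So the line spanned by $r^{2m+3}=Mw_{2m+2}$ tends to the line spanned by $v$.

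The last display and (3.4) also give $\|u_{2m+2}\|=\mathcal O(\varepsilon)\|u_{2m+3}\|$. By (3.6) with $k=m+1$, the line spanned by $w_{2m+3}$ therefore tends to the line spanned by $d$.

By (2.1), $w_k$ is the orthogonal projection of $r^k$ onto $\operatorname{span}\{w_k\}$. Let $\zeta$ be the last coordinate of $\langle v,d\rangle d/\|d\|^2$. Since $M\to qe_ne_n^\top$, (2.2) yields
$$\lim_{\varepsilon\to0}\frac{f(x^{2m+4})}{f(x^{2m+3})}=\frac{q^2\zeta^2}{\mu\|Be_m\|^2+\beta^2}.$$

Now let $\tau\to0$. Then $v\to(e_m,\beta)$ and $d\to(q\beta e_m,\mu+\beta^2)$, so
$$\langle v,d\rangle\to\beta(1+\beta^2),\qquad\|d\|^2\to(1+\beta^2)(\mu^2+\beta^2),\qquad\zeta\to\frac{\beta(\mu+\beta^2)}{\mu^2+\beta^2}.$$
We conclude that
$$\lim_{\tau\to0}\lim_{\varepsilon\to0}\frac{f(x^{2m+4})}{f(x^{2m+3})}=\frac{(1-\mu)^2\beta^2(\mu+\beta^2)}{(\mu^2+\beta^2)^2}.$$
If $\kappa>2$, the choice $\beta^2=\mu^2/(1-2\mu)$ makes the right side equal to $(1-\mu)/(4\mu)=\Gamma(\kappa)$. If $\kappa\le2$, the right side tends to $(1-\mu)^2=\Gamma(\kappa)$ as $\beta\to\infty$. Choosing $\beta$, then $\tau$, then $\varepsilon$ proves (3.1).

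**Proof of (3.2).** Keep $\beta$ and $\tau$, and take $x^0=A^{-2}e_n$. Lemma 3.6, with the coordinates reversed, gives
$$D_0=-M^{-1}e_n,\qquad w_{m+1}\parallel M^{-1}e_1,\qquad r^{m+2}\parallel e_1.$$
By (3.4) and the Cauchy–Schwarz inequality,
$$\frac{\|u_{m+1}\|}{\|u_{m+2}\|}\le\frac1{\|M^{-1}e_1\|}\le\|Me_1\|=\mathcal O(\varepsilon).$$
Hence, by (3.6) with $k=0$ and (3.9), the line spanned by $w_{m+2}$ tends to the line spanned by $(-b,1)$.

Scale the run so that $r^{m+2}=e_1$. The last coordinate of $w_{m+2}$ then tends to $-b_1/(1+\|b\|^2)$, which is nonzero by the cofactor formula for $B^{-1}$. Thus $f(x^{m+3})$ has a positive limit, whereas $f(g(x^{m+2}))=\varphi(Me_1)=\mathcal O(\varepsilon^2)$. This proves (3.2) for all small $\varepsilon$.

In both runs the least squares problems have full rank. The relevant iterates are therefore continuous in $x^0$ near the chosen point. They are also homogeneous in $x^0$, which gives the open cones. ∎

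The extreme eigenvalues of the Hessian in (3.8) tend to $\mu$ and $L$. The examples therefore do not rely on a poor estimate of either constant.

## 4. Persistent Ascent and Function Value Tests

Theorem 3.3 leaves open the possibility that descent sets in after finitely many steps. We now exclude this.

**Theorem 4.1.** *Let $m,\mu,L,\Gamma',C$ be as in Theorem 3.3, and choose one of the inequalities (3.1) and (3.2). There are $f\in C^\infty(\mathbb R^{m+1})$ and $x^0$ such that:*

*(i) $\mu I\preceq\nabla^2f\preceq LI$ everywhere, and $f$ is quadratic near its minimizer;*

*(ii) AA($m$) converges to the minimizer, and (A.1)–(A.4) hold;*

*(iii) the chosen inequality holds for all $k$ in a set of positive lower density.*

*If $m=1$, then $f$ can be taken to be quadratic.*

Call $W_0\in\mathcal P$ *recurrent* if its chain has the following property. For every $j\in\mathbb Z$ and every neighborhood $V\subset\bar{\mathcal P}$ of $W_j/\|w_j\|$, the set of $k\ge0$ with $W_k/\|w_k\|\in V$ has positive lower density. The next lemma is proved in Appendix A.

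**Lemma 4.2.** *The set $\mathcal P$ is a smooth manifold of dimension $n(n+1)/2$. The normalized shift $\bar T:W_0\mapsto W_1/\|w_1\|$ preserves a measure with smooth positive density on $\bar{\mathcal P}$. Almost every point of $\mathcal P$ is recurrent.*

For $m\geq1$, runs started from a single point reach only a null subset of $\mathcal P$, so Lemma 4.2 does not apply to them directly. We reach recurrent points by changing finitely many gradients.

Fix $A$ and $x^0$, put $N=n(3m+2)-1$, and regard $z=(r^0,\dots,r^N)$ as free variables. Run Algorithm 1 with these vectors, and with $r^j=Ax^j$ for $j>N$. Then $r^{k+1}=Mw_k$ for $k\ge N+n$. The rational map
$$\Phi(z)=[w_{N+n},\dots,w_{N+n+m}]$$
therefore takes values in $\mathcal P$ wherever the least squares problems have full rank and $\Phi(z)$ is invertible. Appendix B proves the following.

**Lemma 4.3.** *If $Z\subset\mathcal P$ is a null set, then $\Phi(z)\in\mathcal P\setminus Z$ for Lebesgue almost every $z$.*

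*Proof of Theorem 4.1.* Take the quadratic and the initial point from the proof of Theorem 3.3 for the chosen inequality. Let $k_*$ be the index at which it holds, let $x_*^j$ be the iterates, and let $z_*=(Ax_*^0,\dots,Ax_*^N)$. For a chain, the two inequalities read
$$\varphi(Mw_k)>\Gamma'\varphi(Mw_{k-1}),\qquad\varphi(Mw_k)>C\varphi(M^2w_{k-1}).\tag{4.1}$$
Each is an open, scale-invariant condition on $W_{k-1}$.

By Lemmas 4.2 and 4.3, there are points $z$ arbitrarily close to $z_*$ for which $\Phi(z)$ is recurrent. Extend $\Phi(z)$ to a chain in both directions, indexed so that $W_{N+n}=\Phi(z)$. The map $\Phi$ is continuous at $z_*$. For $z$ close enough, Lemma 3.4 shows that this chain satisfies the chosen inequality in (4.1) at $k_*$. By recurrence, it does so on a set of positive lower density. The chain agrees with the run generated by $z$ from index $N+n$ onward.

It remains to realize $z$ by a function. The norms $\|Ax_*^j\|$ decrease strictly. Choose $h$ with $\|Ax_*^{N+1}\|<h<\|Ax_*^N\|$. Fix smooth functions $\chi_0,\dots,\chi_N$ with disjoint compact supports in $\{\|Ax\|>h\}$, such that $\chi_j=1$ near $x_*^j$. With $x^j$ denoting the iterates generated by $z$, set
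$$f(x)=\tfrac12\langle x,Ax\rangle+\sum_{j=0}^N\chi_j(x)\,\langle r^j-Ax^j,x\rangle .$$

For $z$ close to $z_*$, we have $\nabla f(x^j)=r^j$ for $j\le N$. We also have $\|Ax^j\|<h$ for $N<j\le N+n$ by continuity, and for all later $j$ because the residuals then contract. So AA($m$) applied to $f$ generates exactly this run, which converges to zero.

The Hessian of the perturbation tends to zero uniformly as $z\to z_*$. Since $\mu I\prec A\prec I$, (i) follows, and so do (A.1)–(A.3). Condition (A.4) holds by continuity for the finitely many early windows and by Proposition 3.5 for the others.

Finally, let $m=1$ and keep the quadratic. Then $\bar{\mathcal P}$ is a surface. A regular level set of $\mathcal K$ is a finite union of circles. On it, $\bar T$ preserves the smooth length obtained by dividing the invariant area by $|d\mathcal K|$. Some power of $\bar T$ is therefore a rotation of each circle, so every point of the level set is recurrent.

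Each $r^0$ that is not an eigenvector of $A$ defines a chain through $W_{-1}=[M^{-1}r^0,r^0]$. On an arc of unit vectors $r^0$ between consecutive eigenvectors, $\mathcal K$ is analytic. It is unbounded by (3.7), because $w_1\to0$ at the ends of the arc. Hence it is nonconstant on every subarc. By Sard's theorem, the open cone in Theorem 3.3 contains an initial point whose chain lies on a regular level. This point has the required properties. ∎

**Corollary 4.4.** *For every $m\ge1$ and $\kappa>1$, there are a convergent run of AA($m$) satisfying (A.1)–(A.4) and a constant $c>0$ such that*
$$f(x^{k+1})\ge f(g(x^k))+c\|\nabla f(x^{k-m})\|^2$$
*on a set of positive lower density. If $\kappa>5$, the same statement holds with $f(x^k)$ in place of $f(g(x^k))$.*

*Proof.* Use the construction of Theorem 4.1 with $C=2$, or with $1<\Gamma'<\Gamma(\kappa)$. For large $k$ in the resulting set, the difference of function values is at least a fixed positive multiple of $\|r^k\|^2$, since $M\succ0$. By (3.7), $\|r^{k-m}\|/\|r^k\|$ is bounded. ∎

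The acceptance test in [8] allows an increase of at most $c_1\|\nabla f(x^{k-\hat m})\|^\nu$ with $\nu>2$. For $\kappa>5$, the windowed version of that test is violated at a positive fraction of the steps of the run above. In general, there is thus no neighborhood of $x^\star$ in which acceptance is guaranteed, whatever the parameters of the test.

## 5. Conclusion

Restarting cannot be dropped from the descent theorem of [8]. With a sliding window and step size $1/L$, the comparison with the gradient step fails for every memory and every $\kappa>1$. What remains is the sharp factor $\Gamma(\kappa)$, which gives local descent under (A.1)–(A.4) for $\kappa<5$ and permits persistent ascent for $\kappa>5$.

We have not decided whether, for $m\ge2$, persistent ascent can occur from a single initial point on an unperturbed quadratic. We have also not analyzed nonquadratic objectives at $\kappa=5$, or the trajectory of a safeguarded method after it rejects a step.

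## Appendix A. Proof of Lemma 4.2

Put $g_{ij}=\langle u_i,Mw_j\rangle-1$. For fixed $i$, the constraints $g_{ij}=0$, $j<i$, involve only $w_0,\dots,w_i$. They are affine in $u_i$ with independent coefficient vectors $Mw_j$. The full constraint system is therefore regular, and $\mathcal P$ is a manifold of dimension $n^2-n(n-1)/2$.

The same argument applies to the set $\mathcal P'$ of chain segments $(w_0,\dots,w_n)$. By Lemma 3.4, the two projections of $\mathcal P'$ to $W_0$ and $W_1$ are diffeomorphisms onto $\mathcal P$.

Using the delta notation of the coarea formula, define measures on $\mathcal P$ (for $s=m$) and on $\mathcal P'$ (for $s=n$) by
$$\lambda_s=\prod_{0\le j<i\le s}\delta(g_{ij})\ \prod_{i=0}^s\rho_i^{-i}\,dw_i.$$

Inversion has Jacobian $du_n=\rho_n^{-n}dw_n$. The $n$ constraints containing $u_n$ are affine in it, with coefficient vectors $Mw_0,\dots,Mw_m$. Integrating out $w_n$ thus maps $\lambda_n$ to
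$$\pi:=\frac{\lambda_m}{|\det(MW_0)|}.$$

The $n$ constraints containing $w_0$ are affine in it, with coefficient vectors $Mu_1,\dots,Mu_n$. Integrating out $w_0$ produces the factor $\rho_1\cdots\rho_n/|\det(MW_1)|$. The remaining weights become $\rho_i^{-(i-1)}$, so the image is again $\pi$, now written in the variables $W_1$. Hence the shift $W_0\mapsto W_1$ preserves $\pi$.

Under $W_0\mapsto tW_0$, the functions $g_{ij}$ are unchanged and $\pi$ is multiplied by $t^{n^2-n(n-1)-n}=1$. Thus $\pi=\bar\pi\otimes dt/t$, where $\bar\pi$ has a smooth positive density on $\bar{\mathcal P}$. The shift commutes with scaling, so $\bar T$ preserves $\bar\pi$.

By Proposition 3.5, $\bar{\mathcal P}$ is a countable union of invariant sets of finite measure. We apply Birkhoff's theorem [14] on each of them. It states that the limiting frequency $F$ of visits to a measurable set $V$ exists almost everywhere, is invariant, and satisfies $\int_SF\,d\bar\pi=\bar\pi(S\cap V)$ for every invariant measurable $S$. Taking $S=\{F=0\}$ shows that $F>0$ almost everywhere on $V$.

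Apply this to a countable base of open sets $V$, and discard all forward and backward images of the exceptional null sets. Every remaining point is recurrent. ∎

## Appendix B. Proof of Lemma 4.3

If a rational map on a Euclidean space takes values in a manifold and is a submersion at one point of its domain, then it is a submersion outside a proper algebraic set. In that case, preimages of null sets are null.

Write $\Phi=\Theta\circ\Xi$, where
$$\Xi(z)=(x^j,r^j)_{j\in I_N}\in\mathbb R^{2n^2}$$
and $\Theta$ performs the remaining steps. It suffices to show that each of these two rational maps is a submersion somewhere.

**The map $\Theta$.** Given $W\in\mathcal P$, take the chain with $W_{N+n}=W$, and set $r^j=Mw_{j-1}$ and $x^j=A^{-1}r^j$ for $j\in I_N$. This defines a smooth right inverse of $\Theta$, at whose values all least squares problems have full rank. Hence $\Theta$ is a submersion at these values.

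**The map $\Xi$.** Divide $\{0,\dots,N\}$ into $n$ consecutive blocks of length $3m+2$. Choose $z$ so that:

- $r^j\perp e_i$ for all $j$ in block $i$;
- for each $k\le N$, the vectors $(r^j)_{j\in I_k}$ are affinely independent and $\alpha_{k,k-m_k}\ne0$.

The first requirement defines a vector space. For each $k$, the second is the nonvanishing of a polynomial on that space. This polynomial is not identically zero: take the oldest vector in the window to be zero and the others, of which there are at most $m$, to be linearly independent. So all requirements can be met simultaneously.

Let block $i$ start at index $s$. Vary $r^j$ in the direction $\eta_je_i$ for $s+m\le j\le s+2m$, and put $\eta_j=0$ otherwise. Every window containing a varied vector lies inside block $i$. Its least squares objective therefore changes only to second order, and all weights have derivative zero.

The derivative of $x^j$ is consequently $\xi_je_i$, where $\xi_0=0$ and
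$$\xi_{k+1}=\sum_{j\in I_k}\alpha_{kj}(\xi_j-\eta_j).$$
Since $\xi_j$ depends only on earlier values of $\eta$, the $n$ numbers $\xi_j-\eta_j$, $s+m\le j\le s+2m$, can be prescribed arbitrarily. Afterwards the recurrence is homogeneous, and it acts invertibly on windows because $\alpha_{k,k-m}\ne0$. Hence $(\xi_j)_{j\in I_N}$ is arbitrary, while $(r^j)_{j\in I_N}$ is not varied.

Combining the $n$ blocks gives every variation of $(x^j)_{j\in I_N}$ with $(r^j)_{j\in I_N}$ fixed. The latter vectors are themselves free coordinates of $z$. Thus the derivative of $\Xi$ is surjective. ∎
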